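# The Price of Anarchy of a Mobility Game: Sharp Rates and Optimal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the pure Nash equilibria of the mobility game of Chremos and Malikopoulos, with unit traffic loads and mode-independent service rates. For $I$ travelers and hub budgets $b(v)$, those authors state the Price of Anarchy (PoA) bound $2+5\sum_v b(v)^2/I$. We measure the PoA as a ratio of social costs and show that it tends to one on a fixed network with fixed budgets and bounded wallet parameters. For strictly increasing affine latencies it is $1+O(I^{-2/3})$, and it is $1+O(I^{-2})$ if wallets stay bounded away from zero. Both rates are sharp. For polynomial latencies of a common degree $p$, the sharp worst-case rate is $I^{-1}$ if $p=2$ and $I^{-1-1/p}$ if $p\ge3$. On arbitrary affine networks with optimal cost at least $I$, we prove $\mathrm{PoA}\le 5/2+\kappa\sum_v b(v)^2/I$ for an explicit algebraic number $\kappa\approx4.071$. The constant $5/2$ is optimal even with one origin-destination pair, so the constant $2$ cannot hold uniformly over networks. The coefficient $\kappa$ is optimal when origins may differ.

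## I. INTRODUCTION

### A. Motivation

A mobility platform that lets travelers choose their routes, transport hubs, and payments gives up central control, and its operator needs to know what this costs. Chremos and Malikopoulos [1] model such a platform as a *mobility game*, in which each hub $v$ holds a budget $b(v)$ and applies a quadratic pricing mechanism. Their main theorem [1, Theorem 2] states that, with $I$ travelers,

$$\mathrm{PoA}\le 2+\frac5I\sum_v b(v)^2. \tag{1}$$

However large the population, this leaves a factor of two between a Nash equilibrium (NE) and the optimum.

We therefore ask: *How much efficiency is lost when many travelers share a given network, and how much can be lost on the worst network?* The two answers lie on opposite sides of the constant in (1). The first limit is $1$, and the second constant is $5/2$.

### B. Literature Review

The journal version [2] of [1] adds a Price of Stability analysis. The closest earlier model is the electric vehicle game of Etesami et al. [3], which has the same pricing rule, signed purchases, and a logarithmic risk term. Assuming that each of the $n$ players incurs at least unit cost, they prove $\mathrm{PoA}\le 3+12b_{\max}^2+4.5\sum_jg_j^2/n$. Here $b_{\max}$ is the largest battery capacity and the $g_j$ are ground loads.

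The PoA originates in [4]. For unweighted affine congestion games without payments, its worst-case value is $5/2$ [5], [6]. Correa et al. [7] showed that this remains true on networks with a single origin-destination pair, and our construction in Appendix F adapts theirs. Our network-independent upper bound follows the smoothness method [8]. It also borrows the use of first-order conditions from local smoothness [9] and the use of scaled-down deviations from auction analysis [10].

On a fixed network with polynomial latencies, the nonatomic PoA tends to one in heavy traffic [11], [12]. The underlying fact, which we also use, is that a monomial latency is proportional to its marginal cost. For atomic games whose latencies have a common degree, Wu et al. [13, Theorem 3.1] bound the pure PoA by $1+O(1/D)+O(\sqrt{w/D})$, where $D$ is the total demand and $w$ is the largest individual demand. These results do not cover endogenous payments.

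### C. Contribution of this Paper

For pure equilibria of the model in Section II, our contributions are the following:

1. We bound the additive loss at any NE by a routing term plus an explicit budget and wallet term (Theorem 1). For affine latencies, the routing term does not depend on $I$.
2. For a fixed network, fixed budgets, and bounded wallet parameters, we find the worst-case order of $\mathrm{PoA}-1$ for every common latency degree (Corollary 1 and Theorem 3).
3. For ordinary atomic routing games of common degree $p$, we improve the exponent $1/2$ of [13] to the optimal value $1+1/p$ (Corollary 2).
4. For affine latencies, we prove a bound whose constants $5/2$ and $\kappa$ depend on neither the network nor the wallets (Theorem 2). Both are optimal when origins may differ. Moreover, (1) fails for the cost ratio even with one origin-destination pair (Theorem 4).

### D. Organization of the Paper

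Section II defines the game. Section III states the upper bounds, and Section IV states the matching lower bounds. Section V concludes. The proofs of the theorems are in the appendices.

## II. MODELING FRAMEWORK

We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

**Definition 1.** A *network of degree* $p\ge1$ consists of a finite directed multigraph $(\mathcal V,\mathcal E)$, a set of hubs $\mathcal U\subseteq\mathcal V$, and the following data.

- Each road $e\in\mathcal E$ has a latency $c_e$, a polynomial of degree exactly $p$ with nonnegative coefficients.
- Each hub $v$ has a service rate $\sigma(v)>0$ and a waiting cost $c_v(x)=x/\sigma(v)$.
- Each origin-destination pair $(o,d)$, $o\ne d$, has a nonempty set of *itineraries* $s=(\rho,v)$, where $\rho$ is a simple route from $o$ to $d$ and $v$ is a hub.

Roads and hubs are called *resources*. We write $r\in s$ if itinerary $s$ uses resource $r$. The budgets $b(v)\in\mathbb R$ are not part of the network.

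**Definition 2.** Each of the $I\ge2$ travelers has an origin-destination pair and *wallet parameters* $\bar\theta_i>0$, $\theta_i\in[0,\bar\theta_i]$, and $\eta_i\in(0,1)$. An action of traveler $i$ is an itinerary $s_i=(\rho_i,v_i)$ together with a payment $\pi_i$. Payments are either *capped*, $\pi_i\in[0,\bar\theta_i]$, or *uncapped*, $\pi_i\in[0,\infty)$. The wallet disincentive is

$$g_i(\pi)=\frac{\bar\theta_i}{\theta_i+\eta_i\pi},$$

with $g_i(0)=+\infty$ if $\theta_i=0$.

For an action profile $a$, let $x_r$ be the number of travelers who use resource $r$, and let $\mathcal S_v$ be the set of travelers at hub $v$. Put $P_v=\sum_{i\in\mathcal S_v}\pi_i$ and $Q_v=\sum_{i\in\mathcal S_v}\pi_i^2$, so that $Q_v\le P_v^2$.

**Definition 3.** The pricing mechanism gives traveler $i\in\mathcal S_v$ the amount $(b(v)-P_v+\pi_i)^2-(b(v)-P_v)^2$. The traveler's cost, which is the negative of the utility in [1], is $C_i=T_i+M_i$. Its time and monetary parts are

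$$T_i=\sum_{r\in s_i}c_r(x_r),\qquad M_i=g_i(\pi_i)+\pi_i^2+2\pi_i\big(P_v-\pi_i-b(v)\big).$$

Let $C,T,M,G$ denote the sums over all travelers of $C_i,T_i,M_i,g_i(\pi_i)$, respectively, and let $B=\sum_v(b(v)^+)^2$. Then

$$M=G+\sum_v\big(2P_v^2-Q_v-2b(v)P_v\big)\ge G+\sum_v\big(P_v^2-2b(v)P_v\big)\ge-B. \tag{2}$$

**Remark 1.** In [1], $p=1$, all roads have the same latency, and there is one origin-destination pair. That paper also describes weighted service types and mode-dependent rates. The mode is not part of its action set, however, and in its proofs a traveler who joins a road adds one unit of load. We adopt unit loads and let the rate depend only on the hub.

In [1], the hub lies on the route in Definition 5 and is unrestricted in Definition 9. Likewise, payments are capped in Definition 4 and uncapped in Definition 9. Our upper bounds hold under all of these readings. Unless stated otherwise, our constructions allow all simple routes, require the hub to lie on the route, and work with either kind of payment.

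## III. ANALYSIS AND PROPERTIES

### A. Existence of a Nash Equilibrium

A *NE* is a profile in which no traveler can lower their cost by changing their own action. Following [1], [3], [14], consider

$$\Phi(a)=\sum_r\sum_{k=1}^{x_r}c_r(k)+G(a)+\sum_v\big(P_v-b(v)\big)^2 .$$

On profiles of finite cost, $\Phi-C_i$ does not depend on the action of traveler $i$. Both $\Phi$ and $C$ are lower semicontinuous with compact sublevel sets. Hence $\Phi$ has a minimizer, which is a NE, and $C$ has a minimizer $a^*$. We write $C^*=C(a^*)$.

**Definition 4.** If $C^*>0$, the PoA is the supremum of $C(a)/C^*$ over all NE $a$.

**Remark 2.** In [1], the PoA is written as the optimal welfare $-C^*$ divided by the worst equilibrium welfare, and it is stated to be at least one. On a fixed network with fixed budgets, welfare is negative for all large $I$ by (3) below, so that quotient is at most one. We therefore use its reciprocal, as in [3]. Our inequalities (3) and (5) hold whatever the sign of the welfare.

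### B. Price of Anarchy on a Fixed Network

Wallets and budgets enter our first bound through

$$Z=\min\left\{\max_i\frac{\eta_i\bar\theta_i}{2\theta_i^2},\ \Big(\sum_i\sqrt{\bar\theta_i/(2\eta_i)}\Big)^{2/3}\right\},\qquad R=\sum_{v\in\mathcal U}\big(b(v)+\underline b+2Z\big)^2 .$$

Here $\underline b=\max_vb(v)^-$, and the first entry of the minimum is $+\infty$ if some $\theta_i=0$. Set $\chi(2)=1$, and $\chi(p)=1+1/p$ for $p\ne2$.

**Theorem 1.** *For every network of degree $p$, there are constants $K,\gamma>0$ that depend only on the network and have the following property. For all travelers, wallets, and budgets, every NE $a$ satisfies*

$$C(a)-C^*\le K I^{\,p+1-\chi(p)}+(p+1)R,\qquad C^*\ge\gamma I^{p+1}-B. \tag{3}$$

*In particular, if $p=1$ and $\gamma I^2>B$, then*

$$\mathrm{PoA}\le1+\frac{K+2R}{\gamma I^2-B}.$$

*Proof.* See Appendix C. ∎

The key step uses Hoffman's error bound [15]. The optimal loads can be reached by rerouting an amount of flow comparable to the difference in loads. The error caused by the indivisibility of travelers is then incurred only on that flow, and not by all $I$ travelers.

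**Corollary 1.** *Fix a network of degree $p$ and the budgets, and let $I\to\infty$ with $\bar\theta_i/\eta_i$ uniformly bounded.*

1. *If $p=1$, then $\mathrm{PoA}=1+O(I^{-2/3})$.*
2. *If $p=1$ and the $\theta_i$ are bounded away from zero, then $\mathrm{PoA}=1+O(I^{-2})$.*
3. *If $p\ge2$, then $\mathrm{PoA}=1+O(I^{-\chi(p)})$.*

*If the budgets vary with $I$ and $\sum_vb(v)^2=o(I^{p+1})$, the PoA still tends to one.*

*Proof.* We have $Z=O(I^{2/3})$ in every case and $Z=O(1)$ in case 2. Also $R=O(Z^2+\sum_vb(v)^2)$. Substitute these estimates into (3). ∎

Case 3 includes quadratic latencies, for which [1, Remark 3] offers no guarantee. The routing part of our argument also applies without hubs and payments.

**Corollary 2.** *Consider a weighted atomic routing game on a fixed graph whose latencies are polynomials of degree exactly $p$ with nonnegative coefficients. Let the weights be at most $w$ and the total demand be $D\ge1$. Then the total latency of every pure NE is at most $1+O\big(((1+w)/D)^{1+1/p}\big)$ times the optimum. The exponent is optimal for unit weights.*

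*Proof.* See Appendix C for the bound and Appendix E for optimality. ∎

### C. Price of Anarchy over All Networks

The polynomial $5t^4-4t^3+2t-1$ is increasing on $[0,\infty)$ and changes sign between $0.6$ and $0.61$. Let $t\approx0.6079$ be its positive root, and define

$$\mu=\frac{t^3}{1-t^2},\qquad \kappa=\frac{3\,(3t^2+4t\mu-8\mu+2)}{2(1-\mu)^2}\approx4.071. \tag{4}$$

**Theorem 2.** *On every network of degree $p=1$, for all wallets and budgets, every NE $a$ satisfies*

$$C(a)\le\tfrac52\,C^*+\kappa B. \tag{5}$$

*In particular, if $C^*\ge I$, then $\mathrm{PoA}\le\frac52+\frac{\kappa}{I}\sum_v(b(v)^+)^2$.*

*Proof.* See Appendix D. ∎

The condition $C^*\ge I$ follows from the unit-cost assumption of [3]. The proof in [1] makes a similar normalization implicitly when it replaces the welfare by $I$.

## IV. TIGHTNESS RESULTS

We first match the fixed-network bounds.

**Theorem 3.**

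1. *Fix any network of degree $1$, nonnegative budgets, and one wallet $(\bar\theta,\theta,\eta)$ common to all travelers. As $I\to\infty$, every NE $a$ satisfies $C(a)/C^*=1+\Theta(I^{-2})$ if $\theta>0$, and $C(a)/C^*=1+\Theta(I^{-2/3})$ if $\theta=0$.*
2. *For each $p\ge2$, there is a network of degree $p$ with one origin-destination pair, together with fixed budgets and a common wallet, for which $\mathrm{PoA}=1+\Theta(I^{-\chi(p)})$ along an infinite sequence of values of $I$.*
3. *For $p=1$, the factor $2$ multiplying $R$ in (3) cannot be lowered if two origin-destination pairs are allowed.*

*Proof.* See Appendix E. ∎

Part 1 holds for every equilibrium, so it also gives the order of the Price of Stability. The exceptional value $\chi(2)=1$ comes from the hubs. Quadratic road latencies can deter the route changes needed to balance the linear waiting costs.

Next, we match Theorem 2.

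**Theorem 4.**

1. *There are games with one origin-destination pair, latency $c_e(x)=x$ on every road, zero budgets, and $C^*\ge I$, in which $I\to\infty$ and $\mathrm{PoA}\to5/2$.*
2. *For each $\beta\in(0,1/5]$, there are games of degree $1$ with distinct origins, uncapped payments, $B=\beta I$, and $C^*\ge I$, in which $\mathrm{PoA}\to5/2+\kappa\beta$.*
3. *With distinct origins and capped payments, (5) also fails if $\kappa$ is replaced by any smaller number.*

*Proof.* See Appendix F. ∎

Part 1 holds under each reading of the action set in Remark 1. Thus (1), read as a network-independent bound on the cost ratio, is false.

## V. CONCLUDING REMARKS

In this paper, we replaced (1) by two sharp statements. On a fixed network with fixed budgets and bounded wallet parameters, the PoA tends to one, and we found the worst-case rate for each common latency degree. Over all affine networks, inequality (5) holds with the optimal leading constant $5/2$.

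### A. Implementation

An operator can compute $Z$ and $R$ from wallets and budgets without finding an equilibrium. Theorem 3 also identifies a design choice. With affine latencies, nonnegative budgets, and identical wallets, giving every traveler a fixed positive balance in place of an empty wallet reduces the relative loss from order $I^{-2/3}$ to order $I^{-2}$.

### B. Limitations and Future Work

We have not treated mixed equilibria, mode-dependent loads or rates, or prospect-theoretic travelers. The constant $K$ involves a Hoffman constant and may be large. Our proofs that $\kappa$ and the factor $2$ are optimal use more than one origin, and the best coefficients for a single origin-destination pair remain open. So does the exact worst-case PoA when $B/I>1/5$.

## APPENDIX A: PROOF OF LEMMA 1

Consider a finite set $\mathcal R$ of resources whose latencies have degree exactly $p$ and nonnegative coefficients. Consider also finitely many strategies, partitioned into classes, each using a subset of $\mathcal R$. A *flow* assigns a mass $f_s\ge0$ to each strategy and induces loads $x_r=\sum_{s\ni r}f_s$. Write $L(x)=\sum_{r\in\mathcal R}x_rc_r(x_r)$ and $\ell_s=\sum_{r\in s\cap\mathcal R}c_r(x_r)$. Let $\underline\ell_s$ be the minimum of $\ell_{s'}$ over the class of $s$.

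**Lemma 1.** *There is a constant $K_0$, depending only on the strategies and latencies, with the following property. Let $f$ and $f'$ be flows with loads $x$ and $y$, the same mass in each class, and total mass $D\ge1$. Then, for every $\varepsilon\ge0$,*

$$L(x)-L(y)\le K_0\big(\varepsilon+D^{p-1}\big)^{1+1/p}+(p+1)\Delta,\qquad\text{where }\Delta=\sum_sf_s(\ell_s-\underline\ell_s-\varepsilon)^+ .$$

*Proof.* We use Hoffman's bound [15] in the following form. For every matrix $\Gamma$, there is a constant $H$ such that, for every $f\ge0$ and every $h$, the polyhedron $\{\tilde f\ge0:\Gamma\tilde f=h\}$ is either empty or contains a point with $\|f-\tilde f\|_1\le H\|\Gamma f-h\|_1$.

Let $\Gamma$ map a flow to its loads and class masses, and take $h=\Gamma f'$. We obtain a flow $\tilde f$ with loads $y$, the same class masses as $f$, and $\|f-\tilde f\|_1\le H\|x-y\|_1$. Since $\ell_s\ge\underline\ell_s$ and $(f_s-\tilde f_s)^+\le f_s$,

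$$\sum_rc_r(x_r)(x_r-y_r)=\sum_s(\ell_s-\underline\ell_s)(f_s-\tilde f_s)\le\varepsilon H\|x-y\|_1+\Delta. \tag{6}$$

For $\zeta\ge0$, we have $|x_r^p-\zeta^p|\ge|x_r-\zeta|^p$. Integrating over $\zeta$ between $y_r$ and $x_r$ gives

$$x_r^{p+1}-y_r^{p+1}\le(p+1)x_r^p(x_r-y_r)-|x_r-y_r|^{p+1}.$$

Write $c_r(\zeta)=\alpha_r\zeta^p+\tilde c_r(\zeta)$, where $\alpha_r>0$ and $\tilde c_r$ has degree less than $p$. On $[0,D]$, both $\tilde c_r(\zeta)$ and the derivative of $\zeta\tilde c_r(\zeta)$ lie between $0$ and $K_1D^{p-1}$ for a constant $K_1$. Hence

$$x_rc_r(x_r)-y_rc_r(y_r)\le(p+1)c_r(x_r)(x_r-y_r)+(p+2)K_1D^{p-1}|x_r-y_r|-\alpha_r|x_r-y_r|^{p+1}.$$

Sum over $r$ and apply (6). With $\lambda=(p+1)H\varepsilon+(p+2)K_1D^{p-1}$, we get

$$L(x)-L(y)\le(p+1)\Delta+\sum_r\big(\lambda|x_r-y_r|-\alpha_r|x_r-y_r|^{p+1}\big).$$

A summand is positive only if $|x_r-y_r|<(\lambda/\alpha_r)^{1/p}$, so it is at most $\lambda^{1+1/p}\alpha_r^{-1/p}$. ∎

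## APPENDIX B: PROOF OF LEMMA 2

**Lemma 2.** *At every NE, the following hold.*

*(a) If $i\in\mathcal S_v$ and $\pi_i>0$, then $2(P_v-b(v))\le-g_i'(\pi_i)\le g_i(\pi_i)/\pi_i$.*

*(b) At every hub, $P_v\le b(v)^++Z$.*

*(c) Let $q$ be a feasible payment of traveler $i$. If $i$ deviates to any available hub, possibly $v_i$, and pays $\min\{q,Z\}$, then their monetary cost is at most $g_i(q)+2(\underline b+2Z)q$.*

*Proof.* (a) The derivative of $M_i$ in the traveler's own payment is $g_i'(\pi_i)+2(P_v-b(v))$. It is nonpositive because the payment can be lowered. The second inequality follows from

$$-g_i'(\pi)=\frac{\eta_i\bar\theta_i}{(\theta_i+\eta_i\pi)^2}\le\min\left\{\frac{g_i(\pi)}{\pi},\ \frac{\eta_i\bar\theta_i}{\theta_i^2},\ \frac{\bar\theta_i}{\eta_i\pi^2}\right\}. \tag{7}$$

(b) Suppose that $z=P_v-b(v)^+>0$. By (a), every traveler at $v$ with a positive payment has $2z\le-g_i'(\pi_i)$, and there is at least one such traveler. By (7), $z\le\max_i\eta_i\bar\theta_i/(2\theta_i^2)$, and $\pi_i\le\sqrt{\bar\theta_i/(2\eta_iz)}$ for all $i\in\mathcal S_v$. Summing the last inequality and using $z\le P_v$ gives $z^{3/2}\le\sum_i\sqrt{\bar\theta_i/(2\eta_i)}$. Thus $z\le Z$.

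(c) By the definition of $Z$, either $2Z\ge\eta_i\bar\theta_i/\theta_i^2$ or $2Z^3\ge\bar\theta_i/\eta_i$. In both cases, (7) gives $-g_i'\le2Z$ on $[Z,\infty)$. Hence $\pi'=\min\{q,Z\}$ satisfies

$$g_i(\pi')+\pi'^2\le g_i(q)+2Z(q-\pi')+Z\pi'\le g_i(q)+2Zq.$$

The other travelers at the chosen hub $v$ pay at most $P_v$ in total. By (b), the remaining term of the monetary cost is at most $2\pi'(P_v-b(v))\le2q(Z+\underline b)$. ∎

## APPENDIX C: PROOFS OF THEOREM 1 AND COROLLARY 2

*Proof of Theorem 1.* We apply Lemma 1 with itineraries as strategies, origin-destination pairs as classes, $D=I$, and the flows induced by $a$ and $a^*$. Take $\mathcal R=\mathcal E\cup\mathcal U$ if $p=1$, and $\mathcal R=\mathcal E$ if $p\ge2$.

A unilateral deviation raises the latency of a resource in $\mathcal R$ by $O(I^{p-1})$. If $p\ge2$, the omitted waiting cost is $O(I)$, which is also $O(I^{p-1})$. So there is a network constant $K_2$ such that, with $\varepsilon=K_2I^{p-1}$, a traveler who switches to itinerary $s$ has time cost at most $\ell_s+\varepsilon$.

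Put $\Delta_i=(\ell_{s_i}-\underline\ell_{s_i}-\varepsilon)^+$, so that $\Delta=\sum_i\Delta_i$. Since $T_i(a)\ge\ell_{s_i}$, traveler $i$ can save at least $\Delta_i$ in time. They do so by keeping $s_i$ if $\Delta_i=0$, and by moving to an itinerary that minimizes $\ell_s$ otherwise. The equilibrium condition and Lemma 2(c) then give, for every feasible payment $q$,

$$\Delta_i+M_i(a)\le g_i(q)+2(\underline b+2Z)q .$$

Let $a'$ be any profile of finite cost, with payments $\pi_i'$ and hub totals $P_v'$. Take $q=\pi_i'$, sum over $i$, and use (2):

$$\Delta+M(a)\le M(a')+\sum_v\Big(2\big(b(v)+\underline b+2Z\big)P_v'-P_v'^2\Big)\le M(a')+R .$$

The choice $a'=a$ gives $\Delta\le R$. The choice $a'=a^*$ gives $\Delta+M(a)-M(a^*)\le R$. Therefore

$$(p+1)\Delta+M(a)-M(a^*)\le(p+1)R. \tag{8}$$

If $p=1$, Lemma 1 gives $T(a)-T(a^*)\le2\Delta+O(1)$. If $p\ge2$, the total waiting cost is $O(I^2)$, so Lemma 1 gives

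$$T(a)-T(a^*)\le(p+1)\Delta+O\big(I^{p-1/p}+I^2\big).$$

In every case the error term is $O(I^{p+1-\chi(p)})$, with a constant that depends only on the network. Combining this with (8) proves the first inequality in (3).

In every profile, some road carries at least $I/|\mathcal E|$ travelers, so $T\ge\gamma I^{p+1}$ for a network constant $\gamma>0$. Together with (2), this proves the second inequality. ∎

*Proof of the bound in Corollary 2.* A deviation raises each load by at most $w$ and keeps it in $[0,D]$. At a NE, every used route therefore has $\ell_s\le\underline\ell_s+\varepsilon$ with $\varepsilon=O(wD^{p-1})$. Apply Lemma 1, in which now $\Delta=0$, and divide by $L(y)\ge\gamma D^{p+1}$. ∎

## APPENDIX D: PROOF OF THEOREM 2

Set $\delta=5/3-1/t$. From $0.6<t<0.61$ and (4), we have

$$0<\delta<0.03,\qquad 0.33<\mu<0.362,\qquad \mu/t=t^2+t\mu. \tag{9}$$

For each hub, write

$$X_v=P_v(a),\quad Y_v=P_v(a^*),\quad N_v=X_v^2-Q_v(a)\ge0,\quad z_v=X_v-b(v)^+ .$$

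*Step 1: a deviation with a reduced payment.* Let traveler $i$ deviate to their itinerary in $a^*$ and pay $t\pi_i^*$. Note that $g_i(t\pi_i^*)\le g_i(\pi_i^*)/t$. For nonnegative integers $x,y$, we have $y(x+1)\le\frac53y^2+\frac13x^2$ [5, Lemma 1]. The time costs of the $I$ deviations therefore sum to at most $\frac53T(a^*)+\frac13T(a)$. Summing the equilibrium conditions and using $Q_v(a^*)\le Y_v^2$ gives

$$C(a)\le\tfrac53\big(T(a^*)+G(a^*)\big)+\tfrac13T(a)-\delta G(a^*)+\sum_v\big(t^2Y_v^2+2tY_v(X_v-b(v))\big). \tag{10}$$

*Step 2: passing to social costs.* Lemma 2(a) gives $G(a)\ge\sum_v2X_v(X_v-b(v))$. By (2), it follows that

$$\begin{aligned}T(a)&\le C(a)-\sum_v\big(3X_v^2-4b(v)X_v+N_v\big),\\ T(a^*)+G(a^*)&\le C^*-\sum_v\big(Y_v^2-2b(v)Y_v\big).\end{aligned} \tag{11}$$

*Step 3: a lower bound on $G(a^*)$.* Let $\mathcal S_v$ refer to the profile $a$. We claim that

$$\sum_{i\in\mathcal S_v}\big(g_i(\pi_i^*)+\mu(\pi_i^*)^2\big)\ge4z_vX_v-\frac{z_v^2}{\mu}-4N_v. \tag{12}$$

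If $z_v\le0$, the right side is nonpositive and the claim holds. Otherwise $0<z_v\le X_v$. Take $i\in\mathcal S_v$ with $\pi_i>0$. Convexity of $g_i$ and Lemma 2(a) give

$$g_i(\pi_i^*)\ge|g_i'(\pi_i)|\,(2\pi_i-\pi_i^*),\qquad |g_i'(\pi_i)|\ge2z_v .$$

Since also $g_i\ge0$ and $\pi_i\le X_v$, we obtain

$$g_i(\pi_i^*)\ge2z_v(2\pi_i-\pi_i^*)^+\ge\frac{2z_v\pi_i}{X_v}(2\pi_i-\pi_i^*)\ge\frac{4z_v\pi_i^2}{X_v}-\mu(\pi_i^*)^2-\frac{z_v^2\pi_i^2}{\mu X_v^2}.$$

The last step is the arithmetic-geometric mean inequality. The resulting bound holds trivially if $\pi_i=0$. Now sum over $\mathcal S_v$, and use $Q_v(a)=X_v^2-N_v$ and $z_v\le X_v$. This proves (12).

Summing (12) over the hubs and using $\sum_i(\pi_i^*)^2\le\sum_vY_v^2$ yields

$$G(a^*)\ge\sum_v\Big(4z_vX_v-\frac{z_v^2}{\mu}-4N_v-\mu Y_v^2\Big). \tag{13}$$

*Step 4: one quadratic for each hub.* Substitute (11) and (13) into (10). The coefficient of $N_v$ is $4\delta-\frac13<0$, so these terms can be dropped. The occurrences of $b(v)$ in (10) and (11) have total coefficient $(\frac{10}3-2t)Y_v+\frac43X_v\ge0$, so we may replace them by $b(v)^+$. Thus

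$$\tfrac23C(a)\le\tfrac53C^*+\sum_vF_{b(v)^+}(X_v,Y_v), \tag{14}$$

where

$$F_b(X,Y)=t^2Y^2+2tY(X-b)-\tfrac53(Y^2-2bY)-X^2+\tfrac43bX-\delta\Big(4X(X-b)-\frac{(X-b)^2}{\mu}-\mu Y^2\Big).$$

The coefficients of $X^2$ and $Y^2$ are $-1-\delta(4-1/\mu)$ and $t^2-\frac53+\delta\mu$. By (9), both are less than $-1$. The coefficient of $XY$ is $2t\in(0,2)$. Hence $F_b$ is concave.

At the point $X=Y=X_0:=b/(1-\mu)$, we have $X-b=\mu X_0$, and

$$\partial_YF_b=2X_0\big(t^2+t\mu-\mu/t\big)=0,$$

$$\partial_XF_b=X_0\big(2t-(1+2\mu)(4-2/t)\big)=-\frac{2X_0\,(5t^4-4t^3+2t-1)}{t(1-t^2)}=0 .$$

The maximum of $F_b$ is therefore

$$F_b(X_0,X_0)=\big(t^2+2t\mu+2\mu/t-8\mu+2\big)X_0^2=\big(3t^2+4t\mu-8\mu+2\big)X_0^2=\tfrac23\kappa b^2 .$$

Inserting this into (14) proves (5). ∎

## APPENDIX E: PROOF OF THEOREM 3

*Part 1.* The upper bounds follow from Corollary 1. For the lower bounds, write $g(\pi)=A/(\pi+\vartheta)$ with $A=\bar\theta/\eta$ and $\vartheta=\theta/\eta$. Then

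$$Z=\min\{A/(2\vartheta^2),\,(I^2A/2)^{1/3}\},$$

which is $\Theta(1)$ if $\theta>0$ and $\Theta(I^{2/3})$ if $\theta=0$.

In a NE $a$, choose a hub with $n\ge I/|\mathcal U|$ travelers. Let $b$ be its budget and $P$ its total payment. For large $I$, we have $n\ge2$ and $n\bar\theta>b+Z$.

By the first-order conditions, each payment at this hub minimizes the strictly convex function $q\mapsto g(q)+2(P-b)q$ over the feasible payments. All of these payments therefore equal $\pi=P/n$. We have $\pi>0$, because the function is strictly decreasing if $P=0$. We have $\pi<\bar\theta$ by Lemma 2(b). Hence

$$\frac{A}{(\pi+\vartheta)^2}=2(P-b)\le2P .$$

This gives $8P\max\{P/n,\vartheta\}^2\ge A$, and so

$$P\ge\min\{A/(8\vartheta^2),\,(n^2A/8)^{1/3}\}\ge\frac{Z}{4|\mathcal U|}.$$

Now multiply all payments at this hub by $4/5$. The terms in (2) change as follows.

- Since $g(4\pi/5)-g(\pi)\le\frac\pi4\cdot\frac{A}{(\pi+\vartheta)^2}$, the term $G$ rises by at most $P(P-b)/2$.
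- The term $-2bP$ rises by $2bP/5$.
- The quadratic term $(2-1/n)P^2$ falls by at least $\frac9{25}\cdot\frac32P^2=\frac{27}{50}P^2$.

Thus $C(a)-C^*\ge P^2/25\ge Z^2/(400|\mathcal U|^2)$. Finally, $C^*=\Theta(I^2)$, by (3) and by considering a profile in which everyone pays $\bar\theta$.

*Part 2.* Give every road latency $x^p$ and every hub budget $-1$. Take $\theta_i=\bar\theta_i=1$ and $\eta_i=1/2$. Then $-g_i'\le1/2$, so a zero payment is always optimal and gives $M_i=1$. Only time costs matter, and $C^*=\Theta(I^{p+1})$.

For $p\ne2$, take a road from $o$ to the only hub $v$. Add four *outer* roads $vu_1,vu_2,u_1d,u_2d$ and two *bridges* $u_1u_2,u_2u_1$. Let $I=2n$ and $k=\lfloor n^{1-1/p}\rfloor$. Put $k$ travelers on each of the two routes that use a bridge, and $n-k$ on each of the other two.

Every outer road has load $n$, and distinct routes use distinct pairs of outer roads. A route change therefore costs at least $(n+1)^p-n^p\ge n^{p-1}$ on the outer roads. It saves at most $k^p\le n^{p-1}$ on a bridge, so the profile is a NE. An even split without bridges is cheaper by $2k^{p+1}=\Theta(I^{p-1/p})$, as required. With the hub and payments removed, this example works for every $p\ge1$ and proves the optimality claim in Corollary 2.

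For $p=2$, join $o$ to a node $o'$ by two paths of two roads each, through $u_1$ and $u_2$. Join $o'$ to $d$ in the same way, through $v_1$ and $v_2$. The hubs are $u_j$ and $v_j$, both with rate $1/j$, for $j=1,2$. Let $I=12n$. For each $j$, send $6n$ travelers through $u_j$ and $v_j$, with $3n$ stopping at each.

A route change adds more than $24n$ in road latency, while no waiting cost exceeds $6n$. Changing only the hub increases the waiting cost. So this profile is a NE, and its total waiting cost is $54n^2$.

Alternatively, send $6n$ travelers through $u_1,v_2$ and $6n$ through $u_2,v_1$. Let $4n$ stop at each hub of rate $1$ and $2n$ at each hub of rate $1/2$. The road loads are unchanged, and the total waiting cost is $48n^2$. The loss is thus $\Omega(I^2)$. In both examples, Corollary 1 gives the matching upper bound.

*Part 3.* Take the roads $ov',v'd,ov,o'v,vd$, each with latency $x$. The hubs are $v$ and $v'$, both of rate $1$, with $b(v)=b=\sqrt{2I}$ and $b(v')=0$. Traveler 1 goes from $o$ to $d$, and all others go from $o'$ to $d$. Let $\eta_i=1/2$ for all $i$, $\theta_1=\bar\theta_1=b+1$, and $\theta_i=\bar\theta_i=3(b+1)$ for $i\ge2$. Then $Z\le1/(4(b+1))$, so $R\le2I+2$.

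Let everyone stop at $v$. Traveler 1 makes the payment $\pi_1\in(b,b+1)$ that solves $-g_1'(\pi_1)=2(\pi_1-b)$, and the others pay nothing. Paying nothing is optimal for them, because

$$2(\pi_1-b)=-g_1'(\pi_1)\ge\frac{2}{9(b+1)}>\frac1{6(b+1)}=-g_i'(0),\qquad i\ge2 .$$

Traveler 1 has cost at most $(2I+1)+(1-b^2)=2$ and would incur at least $3$ through $v'$. So the profile is a NE. It has $T=1+(I-1)^2+2I^2$ and $M\ge I-1-b^2$.

Now send traveler 1 through $v'$, and let traveler 2 pay $b$ while all others pay nothing. This profile has $T=3+3(I-1)^2$ and $M\le I-b^2$. The loss at the NE is therefore at least $4I-5$. For any constants $K$ and $c<2$, this exceeds $K+cR$ when $I$ is large. ∎

## APPENDIX F: PROOF OF THEOREM 4

We adapt the network of [7]. A road of *slope* $\alpha$ has latency $\alpha x$. Fix an integer $m\ge1$ and numbers $0<\alpha_1\le\alpha_2$ and $\xi>0$. Put $I=m+1$ and $\omega=2\alpha_2+m\xi$.

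The network has $I$ rows, indexed modulo $I$. Each row is a path to the common destination, with roads

$$\text{entry},\ \text{light}_0,\ \text{heavy}_1,\ \text{light}_1,\ \dots,\ \text{heavy}_m,\ \text{light}_m,\ \text{exit}.$$

Light roads have slope $\alpha_1$, heavy roads have slope $\alpha_2$, and entry and exit roads have slope $\omega$. The tail of each exit road is a hub of rate $1/\xi$. For each row $j$ and each $k$, a *connector* of slope $\xi$ leads from the head of $\text{heavy}_k$ in row $j$ to the tail of $\text{heavy}_k$ in row $j+1$.

In the *straight* profile, traveler $i$ follows row $i$. In the *zigzag* profile, traveler $i$ enters row $i$ and takes exactly one connector for each $k$. In the latter profile, heavy roads have load $2$ and all other resources have load $1$. The time costs per traveler are

$$T^{\rm str}=(m+1)\alpha_1+m\alpha_2+2\omega+\xi,\qquad T^{\rm zig}=T^{\rm str}+3m\alpha_2+m\xi. \tag{15}$$

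**Claim.** *A deviation from the zigzag profile saves no time if it keeps both the entry and the exit road. Any other deviation saves at most $m(\alpha_2-\alpha_1)$ in time.*

To prove the claim, suppose that the new route uses $n$ connectors. It then uses $m+1$ light roads and $m+n$ heavy roads. The waiting cost cannot decrease.

If the entry and exit roads are kept, then $n\equiv m\pmod{m+1}$, so $n\ge m$. Every heavy road on the new route has load at least $2$, and every other road on it has load at least $1$. Hence no time is saved.

Otherwise, the traveler pays at least $\omega$ more on the entry and exit roads. The old route has one light road and at most two heavy roads in each row. Apart from its connectors, the new route consists of $n+1$ pieces, each within one row. The two routes therefore share at most $n+1$ light roads and $2(n+1)$ heavy roads. On the new route, unshared light roads have load $2$ and unshared heavy roads have load $3$. Its light and heavy roads thus cost at least

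$$(2m+1-n)\alpha_1+(3m+n-2)\alpha_2\ge(2m+1)\alpha_1+(3m-2)\alpha_2 .$$

The light roads, heavy roads, and connectors of the old route cost $(m+1)\alpha_1+4m\alpha_2+m\xi$. The saving on these is at most $m(\alpha_2-\alpha_1)+\omega$. Subtracting the additional $\omega$ proves the claim.

*Part 1.* Let all rows start at one origin. Take zero budgets, a fixed common wallet, $\alpha_1=\alpha_2=2m$, and $\xi=1$. In both profiles, let every traveler make the payment that is optimal when alone at a hub. The resulting monetary cost is a positive constant, and no deviation can lower it. By the claim, the zigzag profile is a NE. By (15),

$$\mathrm{PoA}\ge\frac{10m^2+O(m)}{4m^2+O(m)},$$

so Theorem 2 gives $\mathrm{PoA}\to5/2$. Every traveler always incurs at least unit cost, so $C^*\ge I$.

All slopes are integers, and a road of slope $\alpha$ can be replaced by $\alpha$ consecutive roads of latency $x$. The argument is unchanged if hubs need not lie on the route. It is also unchanged if all remaining nodes are made hubs with zero budget and a sufficiently small rate.

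*Parts 2 and 3.* Give each row its own starting node, and make the start of row $i$ the origin of traveler $i$. Give every hub the budget $b>0$, and put $X_0=b/(1-\mu)$. Take $\theta_i=0$, $\eta_i=1/2$, and $\bar\theta_i=\mu X_0^3$, so that $g_i(\pi)=2\mu X_0^3/\pi$. Suppose first that payments are uncapped.

A traveler who is alone at a hub has monetary cost $g_i(\pi)+\pi^2-2b\pi$. This is minimized at $\pi=X_0$, with value

$$h=(4\mu-1)X_0^2 .$$

A traveler who joins another traveler paying $X_0$ has monetary cost $g_i(\pi)+\pi^2+2\mu X_0\pi$. By (9), this is minimized at $\pi=tX_0$, with value

$$h'=(3t^2+4t\mu)X_0^2>h .$$

By (4), $\frac32(h'-2h)=\kappa b^2$.

Fix $W>0$, and set $\alpha_1=W/m$, $\alpha_2=(W+h'-h)/m$, and $\xi=m^{-2}$. Let everyone pay $X_0$ in both profiles. In the zigzag profile, a traveler cannot change their entry road. Changing the exit road changes the hub, which raises the monetary cost by at least $h'-h=m(\alpha_2-\alpha_1)$. By the claim, the zigzag profile $a$ is a NE.

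As $m\to\infty$, (15) shows that the straight profile costs $2W+h'+o(1)$ per traveler, and that

$$\frac{C(a)}{I}\to5W+4h'-3h=\tfrac52(2W+h')+\kappa b^2 .$$

Here $B=b^2I$. The straight profile bounds $C^*$ from above and (5) bounds it from below, so $C^*/I\to2W+h'$.

For Part 2, take $b^2=\beta$. By (9) and $t<0.61$, we have $h'<5\beta\le1$, so we may choose $W=(1-h')/2$. Then $C^*/I\to1$. Adding a common nonnegative constant of size $o(1)$ to the entry latencies ensures $C^*\ge I$ and does not change the equilibria. Together with (5), this gives $\mathrm{PoA}\to5/2+\kappa\beta$.

For Part 3, take $W=1$ and choose $b$ so large that $\mu X_0^2\ge1$. Then $X_0\le\bar\theta_i$, so both profiles respect the cap. The cap only removes deviations, so $a$ remains a NE, and $\big(C(a)-\frac52C^*\big)/B\to\kappa$. ∎
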